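# Spectral-Risk Safe Planning with the Optimal Complexity Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral-risk-constrained reinforcement learning can be solved by a bilevel scheme: an outer problem searches over dual variables, and an inner problem optimizes a policy on an augmented state space. We determine how far the cost of this approach, or of any other, can be reduced in the tabular setting. Fix a discount factor and $N$ constraints with step spectra, of which $k$ are risk-averse, with $K$ jumps in total. We give an algorithm that reaches accuracy $\varepsilon$ on an input $I$ in time $\mathrm{poly}(|I|)\,\varepsilon^{-e^*}$, where

$$e^*=K+\min\{k,\,N/2\}.$$

Under the strong exponential time hypothesis (SETH), no smaller exponent is possible, for any choice of the spectra. A single CVaR constraint therefore has exponent exactly $3/2$. Adding one ordinary expectation constraint raises it to $2$, and adding more leaves it at $2$. The lower bound stores part of a Boolean assignment in the Lagrange multipliers and ties them to the dual variables by a space-filling curve.

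## 1 Introduction

Risk-constrained reinforcement learning (RCRL) maximizes reward while limiting the upper tails of several cost distributions. Spectral risk measures [1], such as conditional value at risk (CVaR), are a natural way to express these limits. They are concave in the distribution of the cost, so the constrained problem is not convex.

Kim et al. [11] approach this problem with *spectral-risk-constrained policy optimization* (SRCPO). They replace each spectrum by a step function, attach a dual variable to each jump, and solve an inner constrained problem for every value of the dual variables. They note that exhaustive search takes exponential time, and they introduce a sampler that is trained together with the inner policies. Their tabular guarantees are asymptotic. This leaves two questions: can the exponential search be avoided, and must the inner problems be solved one at a time?

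We answer both. Under SETH, every jump of a spectrum costs a full factor $1/\varepsilon$. The inner problems can share work, but only up to a limit set by their Lagrange multipliers. Each multiplier costs a further factor $1/\sqrt\varepsilon$, until there are two multipliers for every risk-averse constraint. Specifically:

- We give an algorithm that serves all inner problems with one dynamic program. For $N$ constraints with $M\ge2$ steps each, it lowers the exponent from $NM$ to $N(M-\frac12)$.
- We prove a matching lower bound for every fixed family of step spectra and every fixed discount factor. It holds even under Slater's condition.
- We show that solving the inner problems separately is already optimal when at least half of the constraints are expectations.

## 2 Related Work

**Algorithms.** The dual representation of CVaR [18] leads to dynamic programming on an augmented state space [5], and Bäuerle and Glauner [4] extend this to spectral objectives. For constraints, Chow et al. [7] prove local convergence, and Kim et al. [11] give the bilevel method above. Ren et al. [17] reformulate step-spectrum constraints as expectation constraints, exactly so when the dual variables equal the appropriate quantiles. Muni et al. [15] solve unconstrained CVaR control for all values of the dual variable in one discretized dynamic program. Rounding accumulated costs also yields approximation schemes for other constraints [13]. A direct combination of these ideas gives the exponent $K+k$, which is our baseline.

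**Lower bounds.** The closest result is due to Křetínský and Meggendorfer [12]. They show that CVaR constraints can force deterministic choices, and deduce NP-hardness when the number of constraints is part of the input. We use a quantitative form of this effect. We know of no earlier tight exponent for a fixed family of risk constraints, even for one CVaR constraint. Splitting variables into blocks is standard in reductions from SETH [20], and our interleaving of digits is that of Lebesgue's space-filling curve [19].

**Convex approximation.** Value iteration over convex sets appears in [3]. A convex body in $\mathbb R^{N+1}$ has an $\varepsilon$-approximation of size $O(\varepsilon^{-N/2})$ [6, 8], and Arya et al. [2] give fast queries and Minkowski sums at this size. We prove a version that works from an inexact oracle and adds errors without multiplying them. It uses Minty's parametrization [14] and accuracy certificates [16], also studied as expected variational inequalities [21].

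## 3 Backgrounds

### 3.1 Constrained Markov Decision Processes

A constrained Markov decision process (CMDP) has finite sets $S$ and $A$, a transition model $P$, an initial distribution $\rho$, and a discount factor $\gamma\in(0,1)$. The reward $R$ and costs $C_1,\dots,C_N$ map $S\times A\times S$ to $[0,1]$. All data are rational. Policies may depend on the history and use private randomness.

We put $C_0:=1-R$, so maximizing reward means minimizing the expected return of $C_0$. The cost returns are $G_i^\pi:=\sum_t\gamma^tC_i(s_t,a_t,s_{t+1})$.

### 3.2 Spectral Risk Measures

A spectrum is a nondecreasing probability density $\sigma$ on $[0,1]$. Its risk measure is $\mathcal R_\sigma(X):=\int_0^1F_X^{-1}(u)\sigma(u)\,du$. We use the step spectra of [11]:

$$\sigma_i(u)=\eta_{i1}+\sum_{j=1}^{M_i-1}w_{ij}\mathbf 1_{u\ge\alpha_{ij}},\qquad w_{ij}:=\eta_{i,j+1}-\eta_{ij}>0,$$

with rational parameters and $0<\alpha_{i1}<\dots<\alpha_{i,M_i-1}<1$. An expectation has $M_i=1$, and CVaR at a positive level has $M_i=2$. Set $\sigma_0\equiv1$ and $J_i(\pi):=\mathcal R_{\sigma_i}(G_i^\pi)$.

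A constraint is *risk-averse* if $M_i\ge2$. We number these constraints $1,\dots,k$. The set of jumps is $\mathcal J:=\{(i,j):1\le i\le k,\ 1\le j<M_i\}$, and $K:=|\mathcal J|$.

By [18], $\int_\alpha^1F_X^{-1}=\min_\beta\{(1-\alpha)\beta+\mathbb E(X-\beta)_+\}$, and the minimum is attained at an $\alpha$-quantile. Hence

$$\mathcal R_{\sigma_i}(X)=\min_{\beta\in\mathbb R^{\mathcal J}}\ \mathbb E[g_{i,\beta}(X)]+a_i(\beta),\tag{1}$$

where

$$g_{i,\beta}(x):=\eta_{i1}x+\sum_jw_{ij}(x-\beta_{ij})_+,\qquad a_i(\beta):=\sum_jw_{ij}(1-\alpha_{ij})\beta_{ij}.$$

The outer problem chooses the dual variable $\beta$. The inner problem chooses a policy given $\beta$.

### 3.3 Augmented State Spaces

Let $U:=1/(1-\gamma)$. Given $\varepsilon$, let $H\ge1$ be minimal with $\gamma^HU\le\varepsilon/4$, and put $\zeta:=\varepsilon/(4H)$. For $t<H$, round $\gamma^tC_i$ down to a multiple $c_{i,t}$ of $\zeta$. Then $X_i:=\sum_{t<H}c_{i,t}$ satisfies $0\le G_i^\pi-X_i\le\varepsilon/2$, so

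$$\mathcal R_{\sigma_i}(X_i)\le J_i(\pi)\le\mathcal R_{\sigma_i}(X_i)+\varepsilon/2.\tag{2}$$

For each policy, one point of the grid $\mathcal B:=(\zeta\mathbb Z\cap[0,U])^{\mathcal J}$ attains (1) for all the $X_i$ simultaneously.

A *node* is a triple $(t,s,r)$, where $r\in\mathcal B$ is a remaining budget. A transition with rounded costs $c_i$ changes the budget to $r'_{ij}:=(r_{ij}-c_i)_+$ and incurs the losses $g_{i,r}(c_i)$. This spreads the loss over time, as in [15]. Since $g_{i,r}(c_i+x)=g_{i,r}(c_i)+g_{i,r'}(x)$ for $x\ge0$, the total losses from $(0,s,\beta)$ are $g_{i,\beta}(X_i)$.

## 4 Main Result

Fix $\gamma$, $N\ge1$ and the spectra. An input $I$ consists of a CMDP, thresholds $d_0,\dots,d_N$, and an accuracy $\varepsilon\le1/2$ that is a power of two. Its bit length is $|I|\ge\log_2(1/\varepsilon)$. The *gap problem* is to distinguish two cases:

- **Yes:** some policy has $J_i(\pi)\le d_i$ for all $i=0,\dots,N$.
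- **No:** every policy has $J_i(\pi)>d_i+\varepsilon$ for some $i$.

Time is measured on a random-access machine. SETH [10] asserts that for every $\delta>0$ there is a clause width for which satisfiability on $n$ variables cannot be decided in time $O(2^{(1-\delta)n})$.

**Theorem 4.1.** *Let $e^*:=K+\min\{k,N/2\}$.*

*(a) A deterministic algorithm running in time $\mathrm{poly}(|I|)\,\varepsilon^{-e^*}$ either correctly reports that the input is not a Yes instance, or returns a policy with $J_i(\pi)\le d_i+\varepsilon$ for all $i$.*

*(b) Let $k\ge1$ and assume SETH. For all $c,\delta>0$, no algorithm solves the gap problem in time $O(|I|^c\varepsilon^{-(e^*-\delta)})$. This holds even for CMDPs that are absorbed within a constant number of steps and have a policy satisfying constraints $1,\dots,N$ with a constant margin. These constants may depend on $c$ and $\delta$.*

Part (b) extends to randomized algorithms under randomized SETH.

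Bisection on $d_0$ turns (a) into a planner that loses $O(\varepsilon)$ reward and violates each constraint by at most $\varepsilon$. Conversely, such a planner solves the gap problem at accuracy $O(\varepsilon)$ if it also reports its reward to within $\varepsilon$. So (b) applies to every planner of this kind, whether or not it is bilevel.

| Constraints | Separate inner problems | Optimal exponent |
|---|---|---|
| Expectations only | $0$ | $0$ |
| One CVaR | $2$ | $3/2$ |
| One CVaR and at least one expectation | $2$ | $2$ |
| Three CVaRs, as in the locomotion tasks of [11] | $6$ | $9/2$ |
| $N$ spectra with $M\ge2$ steps each | $NM$ | $N(M-\frac12)$ |

Informally, a dynamic program has to consider pairs consisting of a remaining budget and a Lagrange multiplier. There are about $\varepsilon^{-K}$ budgets. Convexity allows about $\varepsilon^{-N/2}$ multipliers to represent all the others. On the other hand, a positive budget can be reached from only about $\varepsilon^{-k}$ dual variables, and each of them needs few multipliers. Section 5 turns these two counts into algorithms. Section 6 shows that the smaller count is unavoidable.

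## 5 Inner Problem: Sharing Work Across Dual Variables

### 5.1 Value Oracles

Divide all losses by $W:=U\max_i\eta_{iM_i}$, so that total losses lie in $[0,1]$. The *value set* $\mathcal V$ of a node consists of all $V\in[0,1]^{N+1}$ that are coordinatewise at least the expected total loss of some policy. It is a polytope.

Let $\Lambda:=\{\lambda\in\mathbb R_{\ge0}^N:\sum_i\lambda_i\le1\}$, and define

$$\nabla V:=(V_i-V_0)_{i=1}^N,\qquad V(\lambda):=V_0+\langle\nabla V,\lambda\rangle,\qquad f(\lambda):=\min_{V\in\mathcal V}V(\lambda).$$

Thus $f$ is the optimal Lagrangian value, and it is concave. A *$\delta$-oracle* maps each rational $\lambda\in\Lambda$ to some $V\in\mathcal V$ with $V(\lambda)\le f(\lambda)+\delta$.

We use the following known fact [16, 21], for which Appendix A.1 gives a short proof. Below, $\tau\le1/2$ is a power of two.

**Lemma 5.1 (Certificates).** *Let $Z$ be $\Lambda$ or $[-2,2]^N$. Let $F:Z\cap\mathbb Q^N\to\mathbb Q^N$ be any map with $\|F\|\le\Gamma$, where $\Gamma\ge1$. Using $O(\log(\Gamma/\tau))$ evaluations of $F$ and polynomial additional time, one can find a distribution on the evaluated points such that*

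$$\mathbb E\langle F(x),x-x'\rangle\le\tau\quad\text{for all }x'\in Z.$$

*The evaluated points have $O(\log(\Gamma/\tau))$ bits.*

**Lemma 5.2 (Compression).** *With $O(\tau^{-N/2}\log(1/\tau))$ calls to a $\delta$-oracle, one can build a table that provides a $(\delta+4\tau)$-oracle. The new oracle makes no further calls, and its answers lie in $\tau\mathbb Z^{N+1}$. The work per call and per query is polynomial in $\log(1/\tau)$ and the bit lengths of the query and of the old oracle's answers.*

The coefficient of $\delta$ is one. This matters because the lemma is applied at each of $H=\Theta(\log(1/\varepsilon))$ stages, and a constant-factor loss per stage would change the exponent.

### 5.2 Algorithm and Running Time

A *Bellman step* at a node and a multiplier $\lambda$ queries the oracles of all successor nodes at $\lambda$. For each action, it forms the expectation of the immediate loss plus the successor's answer. It returns the vector with the smallest $V(\lambda)$, with coordinates truncated at $1$.

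**Algorithm 1.** Let $\tau$ be the largest power of two with $(4H+1)\tau\le\varepsilon/(2W)$.

1. If $N<2k$, process all nodes backward in time. At each node, compress the Bellman step into a table by Lemma 5.2.
2. For each $\beta\in\mathcal B$:
   - Define a root oracle $\mu\mapsto V^\mu$ by averaging the answers at $(0,s,\beta)$ over $s\sim\rho$. If $N<2k$, use the tables. Otherwise, run Bellman steps at $\mu$ backward over the nodes reachable from $\beta$, rounding answers up to multiples of $\tau$.
   - Put $Q:=(a(\beta)-d)/W$. Apply Lemma 5.1 on $\Lambda$ to $F(\mu):=-\nabla(V^\mu+Q)$.
   - If every coordinate of $\mathbb EV^\mu+Q$ is at most $\varepsilon/(2W)$, return the corresponding mixture of policies.
3. Report that the input is not a Yes instance.

Appendix A.2 shows that this algorithm proves Theorem 4.1(a).

## 6 Outer Problem: A Matching Lower Bound

We encode a Boolean assignment in two places. Each of the $K$ remaining budgets holds about $\log_2(1/\varepsilon)$ bits. Each of $q:=\min\{2k,N\}$ multipliers holds half as many. The CMDP itself is much too small to store the assignment.

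### 6.1 Protocols

We first remove the dependence on the particular spectra. A *protocol* is a layered MDP with a fixed start state and a horizon $H$, unrelated to the horizon of Section 3.3. Each state-action pair has a *shift* $z(s,a)\in[-1,1]^k$ and a *charge* $\ell(s,a)\in[-1,1]^{N+1}$. Each final state has a *tag* in $\mathcal J$. We require that, from every state $s$, the distribution $\nu_s$ of the final tag does not depend on the policy.

Let $Z_i$ and $L_i$ be the total shift and total charge in coordinate $i$. Define

$$\Phi_i(\pi):=\mathbb E[L_i]+\sum_{j=1}^{M_i-1}\frac{w_{ij}}2\min_{b_{ij}\in\mathbb R}\mathbb E\big[|b_{ij}-Z_i|\,\mathbf 1_{\text{tag}=(i,j)}\big].\tag{3}$$

**Lemma 6.1 (Simulation).** *For every $H$ there is a constant $c_H>0$ with the following property. A protocol of horizon $H$ can be converted into a CMDP and thresholds such that, for corresponding policies,*

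$$J_i(\pi)-d_i=c_H\Phi_i(\pi)\qquad(i=0,\dots,N).$$

*The CMDP is absorbed after $H+1$ steps, and the thresholds lie between positive constants depending on $H$. The conversion takes polynomial time, with degree independent of $H$.*

### 6.2 Registers

Fix any numbers $b_\kappa$, $\kappa\in\mathcal J$, called *centers*. For $\kappa=(i,j)$, we say that *register* $\kappa$ holds $b_\kappa$ minus the shift accumulated so far in coordinate $i$. The *penalty* of a run, written $\mathrm{pen}$, is the absolute value of the tagged register at the end. Registers belong to the analysis and are not part of the state.

Let $T,h\ge1$ be integers, $B:=2^h$ and $D:=2B$. A *word* is a string $e\in\{0,\dots,B-1\}^{2T}$. It is *short* if its last $T$ digits are zero. Its *code* is

$$[e]:=\sum_{p=1}^{2T}e_pD^{-p}\in[0,1/2].$$

For a real $r$, let $\operatorname{dec}(r)$ be a word whose code is nearest to $r$, and put $\hat r:=[\operatorname{dec}(r)]$. Since $\sum_{p'\ge p}(B-1)D^{-p'}\le D^{1-p}/2$, comparing two words at their first differing position gives

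$$e_p\ne e'_p\ \Longrightarrow\ |[e]-[e']|\ge D^{-p}/2.\tag{4}$$

By the triangle inequality and (4),

$$|\hat r-[e]|\le2|r-[e]|,\qquad e_p\ne\operatorname{dec}(r)_p\ \Longrightarrow\ |r-[e]|\ge D^{-p}/4.\tag{5}$$

For $1\le l\le q$, put $\kappa(l):=(\lceil l/2\rceil,1)$. Position $p$ *belongs to* $l$ if $p\equiv l\pmod 2$. We use three routines.

- **Move$(i)$.** For $p=1,\dots,2T$, the agent chooses an integer $u_p$ with $|u_p|<B$, and coordinate $i$ is shifted by $u_pD^{-p}$.
- **Read$(\kappa)$**, where $\kappa=(i,j)$. For $p=1,\dots,2T$, the agent chooses a digit $e_p$, and coordinate $i$ is shifted by $e_pD^{-p}$. The run then ends with tag $\kappa$. An optional *condition* restricts the digit at one position. If the register held $r$ on entry, the penalty is $|r-[e]|$.
- **Square$(l,\xi)$.** Two positions $p,p'$ are drawn independently and uniformly. Then Read$(\kappa(l))$ is executed, possibly with a condition, and the state records $e_p$ and $e_{p'}$. With $v:=2Te_pD^{-p}$ and $v':=2Te_{p'}D^{-p'}$, the last step charges $\ell_0=\xi(vv'+v)$ and $\ell_l=-\xi v$.

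All other charges are zero. The agent sees $p$ and $p'$ and can adapt its word to them. The next lemma bounds what it gains by doing so.

**Lemma 6.2 (Squaring).** *Suppose Square$(l,\xi)$ is entered with $r$ in register $\kappa(l)$. For every behavior of the agent and every $Y\in[0,1/2]$, conditionally on this entry,*

$$\Big|\mathbb E[L_0+(1+2Y)L_l]-\xi\big((\hat r-Y)^2-Y^2\big)\Big|\le12|\xi|T^2D\;\mathbb E[\mathrm{pen}].$$

Thus a multiplier $1+2Y$ compares a register with the number $Y$, although the state stores only two digits.

### 6.3 The Hard Instance

Take a CNF formula with $m$ nonempty clauses and $(2K+q)Th$ variables. Write an assignment as $K$ words $x_\kappa$, $\kappa\in\mathcal J$, and $q$ short words $y_1,\dots,y_q$. Define

$$P_+:=\frac1{2(K+q)},\quad P_-:=\frac{4^{-T}}{2q},\quad w:=\min\Big\{1,\min_{(i,j)\in\mathcal J}\frac{w_{ij}}2\Big\},\quad\theta:=\frac{w\min\{P_+,P_-\}}{72T^2D^2}.$$

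A fair coin selects one of two branches.

**Test branch.**

1. Execute Move$(1),\dots,$ Move$(k)$.
2. Draw a uniform clause. The agent selects one of its literals.
3. Draw one of the $K+q$ word names uniformly. If the literal's variable lies in that word, the condition in step 4 is that the literal is true. Otherwise there is no condition.
4. For $x_\kappa$, execute Read$(\kappa)$. For $y_l$, execute Move$(\lceil l/2\rceil)$ and then Square$(l,\theta/P_+)$.

**Link branch.**

1. Draw $l\in\{1,\dots,q\}$ uniformly.
2. For $p=1,\dots,2T$, the agent announces a digit $g_p$, and then a fair coin is tossed.
   - On heads, the run ends with an *audit*: Read$(\kappa(l))$ under the condition $e_p=g_p$.
   - On tails, coordinate $\lceil l/2\rceil$ is shifted by $g_p\big(D^{-p}-\mathbf 1_{p\text{ belongs to }l}\,D^{-\lceil p/2\rceil}\big)$.
3. After $2T$ tails, execute Square$(l,-\theta/P_-)$ without a condition.

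Pad all runs to a common length, which depends only on $T$ and $k$. The tag is determined by the random draws, so this is a protocol. For each $l$, the two calls of Square are reached with probabilities $P_+$ and $P_-$. Each audit is reached with probability at least $P_-$.

The Link branch extracts $y_l$ from a word that interleaves two short words. A false announcement at position $p$ costs about $D^{-p}$ and changes the extracted number by about $D^{-p/2}$. The squared change is therefore comparable to the penalty. This is the Hölder property of a plane-filling curve, and it lets one dual variable control two multipliers.

**Lemma 6.3 (Linking).** *Fix centers, an index $l$ and a deterministic policy. Let $y_l$ be the short word formed by the digits of $\operatorname{dec}(b_{\kappa(l)})$ at the positions belonging to $l$. In the Link branch for $l$, let $A_l$ be the largest of the $2T$ audit penalties, and let $r$ be the content of register $\kappa(l)$ on entering Square. Then*

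$$(\hat r-[y_l])^2\le36D^2A_l.$$

**Theorem 6.4.** *If the formula is satisfiable, some policy has $\Phi_i=0$ for all $i$. Otherwise, for every policy there are $\lambda_0=1$ and $\lambda_1,\dots,\lambda_N\in[1,2]$ such that*

$$\sum_{i=0}^N\lambda_i\Phi_i\ge\frac{\theta D^{-2T}}{4m}.$$

The formula has $2e^*Th$ variables, while the gap is of order $2^{-(2T+2)h}/m$. Taking $T$ large gives Theorem 4.1(b). Appendices A.3–A.5 contain the proofs.

## 7 Conclusions and Limitations

Under SETH, the accuracy exponent of tabular RCRL with step spectra is $K+\min\{k,N/2\}$. No sampler can remove the exponential dependence on the number of dual variables. Sharing work between inner problems saves exactly $(k-N/2)_+$ in the exponent.

The result concerns planning in a known model, with additive tolerance in both reward and constraints. It says nothing about sample complexity. The hard instances use separate cost functions, so several constraints on the same cost may be easier. We have not optimized the polynomial factor, and the algorithm relies on the ellipsoid method. Whether a policy gradient method can attain the same exponent remains open.

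## A Proofs

### A.1 Proofs of Lemmas 5.1 and 5.2

**Proof of Lemma 5.1.** Run the finite-precision central-cut ellipsoid method [9, Section 3.2], starting from a ball containing $Z$. At a center outside $Z$, cut with a violated facet. At a center $x_j\in Z$, evaluate $F$. If $F(x_j)=0$, return the point mass at $x_j$. Otherwise keep the halfspace $\{x:\langle F(x_j),x_j-x\rangle\ge0\}$.

Put $\vartheta:=\tau/(\Gamma\operatorname{diam}Z)<1$. After $O(\log(\Gamma/\tau))$ steps, carried out with $O(\log(\Gamma/\tau))$ bits, the ellipsoid has volume less than $\vartheta^N\operatorname{vol}Z$. It still contains every point of $Z$ that lies in all kept halfspaces.

If some $x'\in Z$ had $\langle F(x_j),x_j-x'\rangle>\tau$ for all $j$, then all of $x'+\vartheta(Z-x')$ would be kept. This contradicts the volume bound. Hence $\max_{x'\in Z}\min_j\langle F(x_j),x_j-x'\rangle\le\tau$. By the minimax theorem the required weights exist, and a linear program finds them. ∎

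**Proof of Lemma 5.2.** Let $Z:=[-2,2]^N$. Choose a rational grid of $O(\tau^{-N/2})$ points in $Z$, and a rounding map $x\mapsto z(x)$ with $\|z(x)-x\|^2\le\tau$. Write $V^\mu$ for the given oracle's answer at $\mu$.

*Building the table.* For each grid point $z$, apply Lemma 5.1 on $\Lambda$ to $F(\mu):=\mu-z-\nabla V^\mu$. Store the resulting distribution, together with $\lambda_z:=\mathbb E\mu$ and $V_z:=\mathbb EV^\mu\in\mathcal V$. For every $\lambda\in\Lambda$,

$$\begin{aligned}V_z(\lambda)&=\mathbb E\big[V^\mu(\mu)+\langle\nabla V^\mu,\lambda-\mu\rangle\big]\\&\le\mathbb E\big[f(\mu)+\langle\mu-z,\lambda-\mu\rangle\big]+\delta+\tau\\&\le f(\lambda_z)+\langle\lambda_z-z,\lambda-\lambda_z\rangle+\delta+\tau.\end{aligned}\tag{6}$$

The last step is Jensen's inequality, since both terms are concave in $\mu$.

*Answering a query $\lambda$.* Apply Lemma 5.1 on $Z$ to $F(x):=\lambda_{z(x)}-\lambda$. Return $\mathbb EV_{z(x)}$, rounded up to multiples of $\tau$. This vector lies in $\mathcal V$.

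Let $V^*$ attain $f(\lambda)$, and put $x':=\lambda-\nabla V^*\in Z$. Then $f(\lambda_z)\le f(\lambda)+\langle\nabla V^*,\lambda_z-\lambda\rangle$. With $z=z(x)$, inequality (6) gives

$$\begin{aligned}V_z(\lambda)-f(\lambda)-\delta-\tau&\le\langle F(x),\nabla V^*+z-\lambda_z\rangle\\&=\langle F(x),x-x'\rangle+\langle F(x),z-x\rangle-\|F(x)\|^2\\&\le\langle F(x),x-x'\rangle+\tau/4.\end{aligned}$$

The inner product in the last line has expectation at most $\tau$, and rounding adds at most $\tau$. The total error is at most $\delta+4\tau$. ∎

### A.2 Proof of Theorem 4.1(a)

*Oracles.* At time $H$, the zero vector is an exact answer. By the Bellman equation for the scalarized loss, a Bellman step turns $\delta$-oracles for the successors into a $\delta$-oracle. Truncation is harmless because true losses are at most $1$. In both versions of the algorithm, the root oracle therefore has error at most $4H\tau$.

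*Policies.* Each answer comes with a policy whose expected losses are at most that answer. Without tables, the policy plays the actions selected by the Bellman steps. With tables, it carries a multiplier $\lambda$. At each node it samples $z(x)$ from the query distribution for $\lambda$, and then samples $\mu$ from the distribution stored at $z(x)$. It plays the action selected by the Bellman step at $\mu$ and passes $\mu$ to the next node. The bound on its losses follows by backward induction. After time $H$ it acts arbitrarily.

*Correctness.* If the test in step 2 succeeds, (1) gives $\mathcal R_{\sigma_i}(X_i)\le d_i+\varepsilon/2$. Then (2) gives $J_i\le d_i+\varepsilon$.

On a Yes instance, (1) and (2) provide $\beta\in\mathcal B$ and a policy whose normalized loss vector $V$ satisfies $V+Q\le0$. For this $\beta$, we have $(V^\mu+Q)(\mu)\le4H\tau$ for every $\mu$. The certificate then yields, for all $\lambda\in\Lambda$,

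$$(\mathbb EV^\mu+Q)(\lambda)=\mathbb E\big[(V^\mu+Q)(\mu)+\langle F(\mu),\mu-\lambda\rangle\big]\le(4H+1)\tau.$$

Evaluating at the vertices of $\Lambda$ shows that the test succeeds.

*Time.* We have $|\mathcal B|=O((H/\varepsilon)^K)$ and $1/\tau=O(H/\varepsilon)$. Answers are rounded at every stage, so all numbers have $\mathrm{poly}(|I|)$ bits.

With tables, there are $H|S||\mathcal B|$ nodes to process, each in time $\mathrm{poly}(|I|)\,\varepsilon^{-N/2}$. Each $\beta$ then takes time $\mathrm{poly}(|I|)$.

Without tables, every budget reachable from $\beta$ has the form $r_{ij}=(\beta_{ij}-u_i)_+$ with $u\in(\zeta\mathbb Z\cap[0,U])^k$. So each $\beta$ takes time $\mathrm{poly}(|I|)\,\varepsilon^{-k}$.

The two exponents are $K+N/2$ and $K+k$, and the algorithm uses the smaller. ∎

### A.3 Proof of Lemma 6.1

We first build an undiscounted process with $H+1$ steps and signed costs. Put $z_i:=0$ for $i\notin\{1,\dots,k\}$. Let $\mu>0$ be a rational smaller than the length of every step of every spectrum.

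*Dynamics.* With probability $\mu$, the process starts the protocol. Otherwise it is *idle*. After each protocol action it pays $z_i(s,a)$ and tosses a fair coin. On tails it follows the protocol's transition. On heads it *aborts* and pays an additional cost $\chi_i(s,a)\in[-4,4]$, specified below. Idle and aborted runs wait until time $H$, and their actions have no effect.

Policies correspond by restriction to histories that have not aborted. Protocol step $t\in\{0,\dots,H-1\}$ is executed with probability $\mu2^{-t}$, and the protocol is completed with probability $\mu2^{-H}$. Conditioning on either event does not alter the law of the protocol's history.

Let $Y_i$ be the cost paid in the first $H$ steps. Then $|Y_i|\le H+4$. Also $Y_i=0$ on idle runs and $Y_i=Z_i$ on completed runs.

*Placing the tags at the jumps.* Fix a risk-averse $i$ and drop that index. Partition the runs into the ordered classes

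$$I_1,\ E_1,\ I_2,\ E_2,\ \dots,\ E_{M-1},\ I_M.$$

The class $E_j$ consists of the completed runs with tag $(i,j)$. Its probability $m_j\le\mu$ does not depend on the policy. For $j<M$, the class $I_j$ consists of idle runs and has probability

$$\alpha_j-\alpha_{j-1}-(m_j+m_{j-1})/2,\qquad\alpha_0=m_0=0.$$

These numbers are nonnegative and sum to at most $\alpha_{M-1}\le1-\mu$. The class $I_M$ contains all remaining runs. An idle start state records one class for each $i$, drawn independently, so constantly many such states suffice.

In the last step, add an offset equal to $2H+9$ times the rank of the class. The classes are then ordered by total cost. The class $E_j$ occupies the quantile levels $[\alpha_j-m_j/2,\alpha_j+m_j/2]$, and the spectrum equals $\eta_M$ on the levels of $I_M$.

For any bounded $X$, we have $\int_{1/2}^1F_X^{-1}-\int_0^{1/2}F_X^{-1}=\min_b\mathbb E|X-b|$. Therefore

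$$\eta_j\int_0^{1/2}F_X^{-1}+\eta_{j+1}\int_{1/2}^1F_X^{-1}=\frac{\eta_j+\eta_{j+1}}2\,\mathbb EX+\frac{w_j}2\min_b\mathbb E|X-b|.$$

Applying this within each $E_j$, the risk of the total cost is

$$o+\mathbb E[\omega Y]+\sum_j\frac{w_j}2\min_b\mathbb E\big[|Z-b|\mathbf 1_{E_j}\big].\tag{7}$$

Here $o$ is the risk of the offset alone, which does not depend on the policy. The weight $\omega$ is $(\eta_j+\eta_{j+1})/2$ on $E_j$ and $\eta_M$ elsewhere. For an index with $M=1$, including $i=0$, use no offset. Then (7) holds with $o=0$ and $\omega=1$.

*Cancelling the linear term.* Suppose step $t$ is executed at state $s$. The conditional mean of $\omega$, given the history and the action, is

$$\bar\omega(s)=\eta_M+2^{t-H}\sum_j\nu_s(i,j)\Big(\frac{\eta_j+\eta_{j+1}}2-\eta_M\Big)\in[0,\eta_M].$$

It does not depend on the policy. Define

$$\chi(s,a):=\frac2{\eta_M}\Big(2^{t-H}\ell(s,a)-\bar\omega(s)z(s,a)\Big).$$

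Since $\eta_M\ge1$, we have $|\chi|\le4$. Aborted runs have $\omega=\eta_M$. So, with the expectations on the right taken in the protocol,

$$\mathbb E[\omega Y]=\sum_{t<H}\mu2^{-t}\,\mathbb E\Big[\bar\omega(s_t)z(s_t,a_t)+\frac{\eta_M}2\chi(s_t,a_t)\Big]=\mu2^{-H}\mathbb E[L].$$

Thus (7) equals $o_i+\mu2^{-H}\Phi_i(\pi)$.

*Discounting.* Let $\Omega$ be a constant, depending on $H$, that bounds the absolute values of all stage costs. Replace each cost $c$ at time $t\le H$ by $\gamma^{H-t}(c+\Omega)/(2\Omega)\in[0,1]$, and then enter an absorbing state with zero costs. Spectral risks commute with increasing affine maps. The lemma follows with

$$c_H=\frac{\mu2^{-H}\gamma^H}{2\Omega},\qquad d_i=\frac{\gamma^H\big(o_i+(H+1)\Omega\big)}{2\Omega},$$

where $0\le o_i\le\Omega$. Only constantly many states were added. The distributions $\nu_s$ are computed by backward recursion, and their bit lengths are at most $H$ times a fixed polynomial in the size of the protocol. ∎

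### A.4 Proofs of Lemmas 6.2 and 6.3 and Theorem 6.4

**Proof of Lemma 6.2.** The weighted charge is $\xi(vv'-2Yv)$. Define $v_*,v'_*$ like $v,v'$, but from the word $\operatorname{dec}(r)$. They are independent, and each has mean $\hat r$. Hence

$$\mathbb E[v_*v'_*-2Yv_*]=(\hat r-Y)^2-Y^2.$$

If $v\ne v_*$, then $\mathrm{pen}\ge D^{-p}/4$ by (5), while $|v-v_*|\le2TBD^{-p}$. So $|v-v_*|\le4TD\,\mathrm{pen}$ always holds, and likewise for $v'$. All four numbers lie in $[0,T]$, and $2Y\le1$. Therefore $vv'-2Yv$ differs from $v_*v'_*-2Yv_*$ by at most $(2T+1)\cdot4TD\,\mathrm{pen}\le12T^2D\,\mathrm{pen}$. ∎

The next two proofs use the following observation about the Link branch.

**(★)** Suppose the register initially holds $[e]$ and the agent announces $g_p=e_p$ in every round. Round $p$ erases digit $p$. If $p$ belongs to $l$, it also writes that digit at position $\lceil p/2\rceil\le p$, which is empty at that moment. So before round $p$, the register holds the code of a word that agrees with $e$ at all positions from $p$ on. After the last round, it holds the code of the short word formed by the digits belonging to $l$.

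**Proof of Lemma 6.3.** Put $e:=\operatorname{dec}(b_{\kappa(l)})$, $\Delta:=|b_{\kappa(l)}-[e]|$ and $A:=A_l$. The first audit has penalty at least $\Delta$, so $\Delta\le A$. If all announcements agree with $e$, then (★) gives $|r-[y_l]|=\Delta$.

Otherwise, let $p$ be the first position with $g_p\ne e_p$. At audit $p$, the register is within $\Delta$ of the code of a word with digit $e_p$ at position $p$. The word that is read has digit $g_p$ there. By (4), $A\ge D^{-p}/2-\Delta$, so $D^{-p}\le4A$. Comparing the shifts from round $p$ on with those in (★),

$$|r-[y_l]|\le\Delta+\tfrac12D^{1-p}+\tfrac12D^{1-\lceil p/2\rceil}\le\Delta+D^{1-p/2}\le A+2D\sqrt A.$$

In both cases, (5) gives $|\hat r-[y_l]|\le2A+4D\sqrt A$. This is at most $6D\sqrt A$ if $A\le1$. If $A>1$, the claim follows from $|\hat r-[y_l]|\le1/2$. ∎

**Proof of Theorem 6.4.**

*Case 1: the formula is satisfiable.* Fix a satisfying assignment, and let $y_l$ be the zero word for $l>q$. For $1\le i\le k$, let $y^{(i)}$ be the word whose odd digits are the first $T$ digits of $y_{2i-1}$ and whose even digits are those of $y_{2i}$. Put

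$$u_i:=[y^{(i)}]-[x_{i1}],\qquad b_{ij}:=u_i+[x_{ij}].$$

In particular, $b_{i1}=[y^{(i)}]$.

In the Test branch, the agent shifts coordinate $i$ by $u_i$, so that each register $\kappa$ holds $[x_\kappa]$. It selects a true literal. If $x_\kappa$ is drawn, it reads $x_\kappa$. If $y_l$ is drawn, it shifts by $[x_{\kappa(l)}]-[y_l]$ and reads $y_l$.

In the Link branch, the agent announces the digits of $y^{(\lceil l/2\rceil)}$. By (★), it can pass each audit by reading the word in the register, and it reads $y_l$ in Square.

All penalties vanish. Both calls of Square for $l$ read the same word, and their weights times their probabilities are $\theta$ and $-\theta$. The expected charges cancel, so $\Phi_i=0$ for all $i$.

*Case 2: the formula is unsatisfiable.* Given a policy, take centers that attain the minima in (3). Define $y_l$ from these centers as in Lemma 6.3, and put $Y_l:=[y_l]$. Set $\lambda_l:=1+2Y_l$ for $1\le l\le q$, and $\lambda_i:=1$ for all other $i$. Then

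$$\sum_i\lambda_i\Phi_i\ \ge\ \Psi:=\mathbb E\Big[w\cdot\mathrm{pen}+L_0+\sum_{l=1}^q\lambda_lL_l\Big].$$

Now hold the centers and multipliers fixed. The functional $\Psi$ is linear in the law of the run, and every policy is a mixture of deterministic ones. It therefore suffices to bound $\Psi$ for deterministic policies.

Let $r_l^+$ and $r_l^-$ be the contents of register $\kappa(l)$ on entering Square in the Test and Link branches. Then $r_l^+$ depends only on the clause, and $r_l^-$ is fixed. Both weights satisfy $12|\xi|T^2D\le w/2$. Apply Lemma 6.2 to each call. The terms $Y_l^2$ cancel, leaving

$$\Psi\ge\frac w2\,\mathbb E[\mathrm{pen}]+\theta\sum_l\mathbb E_{\text{clause}}\big[(\hat r_l^+-Y_l)^2\big]-\theta\sum_l(\hat r_l^--Y_l)^2.$$

The audits for $l$ contribute at least $wP_-A_l/2$ to the first term. By Lemma 6.3,

$$\theta(\hat r_l^--Y_l)^2\le36\theta D^2A_l\le wP_-A_l/2.$$

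Consequently,

$$\Psi\ge\frac w2\,\mathbb E[\mathrm{pen}\cdot\mathbf 1_{\text{Test}}]+\theta\sum_l\mathbb E_{\text{clause}}\big[(\hat r_l^+-Y_l)^2\big].\tag{8}$$

Let $x_\kappa$ be the decoding of register $\kappa$ after step 1 of the Test branch. These words are fixed before the clause is drawn. Together with $y_1,\dots,y_q$ they form an assignment, which violates some clause. The literal that the agent selects in this clause is false under the assignment. With probability $P_+/m$, the run enters the Test branch, draws this clause, and draws the word containing the literal's variable. There are three possibilities.

1. The word is $x_\kappa$. The word that is read makes the literal true, so it differs from $x_\kappa$. By (5), the penalty is at least $D^{-2T}/4$.
2. The word is $y_l$, and $\operatorname{dec}(r_l^+)$ makes the literal false. Every word that can be read differs from $\operatorname{dec}(r_l^+)$, so the same penalty bound holds.
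3. The word is $y_l$, and $\operatorname{dec}(r_l^+)$ makes the literal true. Then $\operatorname{dec}(r_l^+)$ differs from $y_l$ at a position $p\le T$. By (4), $(\hat r_l^+-Y_l)^2\ge D^{-2T}/4$.

In each case, (8) gives

$$\Psi\ge\min\Big\{\frac{wP_+}2,\theta\Big\}\frac{D^{-2T}}{4m}=\frac{\theta D^{-2T}}{4m}.\qquad∎$$

### A.5 Proof of Theorem 4.1(b)

Suppose an algorithm runs in time $O(|I|^c\varepsilon^{-(e^*-\delta)})$. We may assume $\delta<e^*$. Let $T$ be a constant chosen below; hidden constant factors may depend on it.

Take a formula of any fixed clause width with $n$ variables and $m\le\mathrm{poly}(n)$ clauses. Since $2K+q=2e^*$, we can put $h:=\lceil n/(2e^*T)\rceil$ and add unused variables. Build the protocol of Section 6.3 and apply Lemma 6.1.

By Theorem 6.4, a satisfiable formula gives a Yes instance. For an unsatisfiable formula, every policy admits $\lambda_0=1$ and $\lambda_i\in[1,2]$ with

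$$\sum_i\lambda_i(J_i-d_i)\ge\Delta,\qquad\text{where }\Delta=\Theta\big(2^{-(2T+2)h}/m\big).\tag{9}$$

*Slater's condition.* Add a start state with two actions. The action *play* has zero costs and enters the instance. The action *stop* has $C_0=1$ and all other costs zero, and enters the absorbing state. Multiply the old costs by a constant $\epsilon_0\in(0,1]$, and the thresholds and $\Delta$ by $\gamma\epsilon_0$. Choose $\epsilon_0$ so that $\sum_id_i\le1/4$ and $\Delta\le1/2$.

Yes instances remain Yes instances, and *stop* satisfies constraints $1,\dots,N$ with a constant margin. For *stop*, the left side of (9) is at least $1/2$ for all multipliers of the stated form. Every policy is a mixture of *stop* and a policy that plays. By (1), each $J_i$ is concave under mixing. Hence (9) still holds for unsatisfiable formulas, using the multipliers of the playing component.

Let $\varepsilon$ be the largest power of two strictly below $\Delta/(2N+2)$. By (9), an unsatisfiable formula gives a No instance.

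*Running time.* A protocol state stores counters of constant range, at most one clause or literal, and at most two digits. There are $O(B+n)$ actions, and all numbers have $O(h+\log m)$ bits. Thus $|I|$ and the construction time are at most $\mathrm{poly}(n)\,2^{c_1h}$, where $c_1$ is independent of $T$ and of the clause width. With $c_2:=c_1\max\{c,1\}$, satisfiability is decided in time

$$\mathrm{poly}(n)\cdot2^{\,h\,(c_2+(2T+2)(e^*-\delta))}.$$

Choose $T\ge(c_2+2e^*)/\delta$. The coefficient of $h$ is then at most $2Te^*-T\delta$, so the time is at most

$$\mathrm{poly}(n)\cdot2^{(1-\delta/(2e^*))\,n}.$$

The saving in the exponent does not depend on the clause width, which contradicts SETH. ∎
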